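\documentclass[12pt,leqno]{article}
\usepackage{times,amsmath,amssymb}
\newtheorem{thrm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1: }}
\begin{document}

\begin{center}
{\Large\bf The Emergence of Semantic Composition\\ among Similar Verbs}\\
\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\section{A shared grammar through similarity}

The verbs of a language largely agree about what their subjects mean. The subject of \textit{steal} is an agent, and so is the subject of \textit{arrest}, even though speakers may care more about who was arrested. How can learning produce such agreement when speakers' interests differ from verb to verb? How similar must the verbs be?

Wechsler, Shearer and Erk (2025), henceforth WSE, settle the case of a single verb. Their Fundamental Theorem says that if one message is strictly more probable than each of the others, then reinforcement learning almost surely reserves the phrase for that message. They also define a Model with Similarity, in which past uses of one verb count as partial evidence about another. They study it by simulation only. In some runs an atypical verb conforms, and in others it stays at intermediate probabilities.

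In this paper we extend the Fundamental Theorem to the Model with Similarity. Throughout, message probabilities are positive, there is no forgetting, and a single constant $0<\gamma<1$ measures the similarity between verbs.

Our main result concerns two verbs, the setting of WSE's simulations, and any number of messages. We prove that the production probabilities converge almost surely for all parameter values, including ties. The surviving messages, and the power laws obeyed by the others, can be read off from a minimization problem in the plane (Theorem \ref{main}). This yields a necessary and sufficient condition for the conclusion of the Fundamental Theorem (Theorem \ref{crit}). The winning message need not be the favorite for both verbs.

For lexicons of any size we give a sufficient condition that contains the Fundamental Theorem as its one-verb case. The condition is also necessary when the strongest rival message is the same for every verb (Theorem \ref{many}). Finally, we show that the two-verb criterion fails with three verbs and three messages (Theorem \ref{three}). The proofs are in the Appendices.

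\section{Components of the model}

\subsection{Reinforcement learning with similarity}

There are $V\geq1$ verbs and $I\geq2$ messages $m_1,\ldots,m_I$. A message is a semantic role that the subject might express, and corresponding roles of different verbs carry the same index. The \textsc{similarity matrix} $\Gamma$ is the $V\times V$ matrix with 1 on the diagonal and $\gamma$ elsewhere. It is positive definite.

The state of learning after $k$ utterances is an array of counts $c^k_{vi}$, with arbitrary start values $c^0_{vi}>0$. Boldface denotes a vector indexed by verbs, as in $\bv c_i=(c_{1i},\ldots,c_{Vi})$. We fix $\alpha\geq0$. Utterance $k+1$ is produced as follows.

\medskip
\textbf{Step 1. Select a verb and a message.} Independently of the past, the pair $(v,m_i)$ is drawn with probability $p_{vi}>0$.

\textbf{Step 2. Produce an utterance.} The speaker uses a phrase with probability
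\begin{equation}\label{hre}
y^k_{vi}=\frac{(\Gamma\bv c^k_i)_v}{N^k_v+\alpha},
\qquad\mbox{where}\qquad
\bv N^k=\sum_j\Gamma\bv c^k_j .
\end{equation}

\textbf{Step 3. Update the counts.} If a phrase was used, $c_{vi}$ increases by 1. Nothing else changes.

\medskip
Equation (\ref{hre}) is WSE's Harley-Roth-Erev formula with similarity. For $V=1$ it is their Fundamental Model. By Bayes's Rule, a hearer takes a phrase with verb $v$ to mean $m_i$ with probability $p_{vi}y^k_{vi}/\sum_jp_{vj}y^k_{vj}$.

We say that $m_1$ \textsc{wins} if $y^k_{v1}\to1$ for every verb $v$. In that case $y^k_{vj}\to0$ and $c^k_{vj}/c^k_{v1}\to0$ for $j\neq1$ (see Lemma \ref{lln}), and the hearer's probability of $m_1$ tends to 1. So winning is the conclusion of the Fundamental Theorem, for speakers and hearers, holding for all verbs at once.

\subsection{Growth exponents}

For positive vectors $\bv q$ and $\bv s$, let $K(\bv q,\bv s)$ be the matrix with entries $\Gamma_{vv'}q_{v'}/s_v$, and let $\rho(\bv q,\bv s)$ be its Perron root. If the denominators in (\ref{hre}) grow like $k\bv s$, then the total count of $m_i$ grows with exponent $\rho(\bv p_i,\bv s)$ (Lemma \ref{rate}).

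The substitution $z_v=q_vx_v$ makes the eigenvalue problem symmetric, so
\begin{equation}\label{ray}
\rho(\bv q,\bv s)=\max_{\bv z\neq0}\ \frac{\bv z\cdot\Gamma\bv z}{\sum_vs_vz_v^2/q_v}.
\end{equation}
Since $\bv z\cdot\Gamma\bv z=(1-\gamma)\sum_vz_v^2+\gamma(\sum_vz_v)^2$, the Cauchy--Schwarz inequality shows that $\rho(\bv q,\bv s)\leq1$ exactly when
\begin{equation}\label{test}
s_v>(1-\gamma)q_v\ \mbox{ for all }v,
\qquad
\sum_v\frac{\gamma q_v}{s_v-(1-\gamma)q_v}\leq1 .
\end{equation}
For two verbs this is the region above a hyperbola, on which $\rho=1$:
\begin{equation}\label{hyp}
s_1>q_1,\qquad s_2>q_2,\qquad (s_1-q_1)(s_2-q_2)\geq\gamma^2q_1q_2 .
\end{equation}

If $m_1$ wins, then $\bv N^k/k\to\Gamma\bv p_1$. We therefore call
\[
R(\bv q)=\rho(\bv q,\Gamma\bv p_1)
\]
the \textsc{strength} of a rival with probability vector $\bv q$. For one verb, $R(\bv p_j)$ is the ratio $p_{1j}/p_{11}$.

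\subsection{Relation to other work}

WSE's proof follows the martingale arguments of Beggs (2005) and Pemantle and Volkov (1999). Our Lemma \ref{gauge} belongs to the same family.

With several verbs the model is a system of interacting urns. Linear interactions are well understood (Aletti, Crimaldi and Ghiglietti 2017). The closest results with unequal biases concern the social pressure model of Jadbabaie, Makur, Mossel and Salhab (2021). For that model, Tang, Adler, Ajorlou and Jadbabaie (2023) prove convergence to the set of equilibria on undirected networks, and characterize consensus by an eigenvalue condition. Their update rule differs from (\ref{hre}), and they have two colors, which correspond to two messages. Theorem \ref{many} is in the spirit of their work. Theorems \ref{main} and \ref{crit} allow any number of colors.

The mean update in our model is the haploid migration-selection map of population genetics under hard selection, with verbs as demes and messages as alleles (B\"urger 2014). Using a Perron root to test whether a rare type can spread is classical there. The generic bound on the number of coexisting alleles by the number of demes also has a precedent (Nagylaki and Lou 2001). These are statements about equilibria and their local stability. The global convergence results known to us for many alleles assume special migration, such as the Levene model or weak or strong migration, or a special pattern of selection. A recent preprint (arXiv:2612.42969) proves global convergence for many species in two patches, in a deterministic Lotka-Volterra model where the slowest disperser excludes the rest. In our model several messages may coexist, and their probabilities are arbitrary.

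We borrow two further ideas. One is relative entropy as a Lyapunov function (Hofbauer and Sigmund 1998). The other is the inequality behind Lemma \ref{lower}, which is of the type studied by Friedland and Karlin (1975). The main new ingredient is Lemma \ref{upper}.

\section{The model with two verbs}

\subsection{A fundamental result: convergence for any number of messages}

Let $V=2$. Each message defines a region (\ref{hyp}), with $\bv q=\bv p_i$. Their intersection
\[
\cR=\{\bv s:\ \rho(\bv p_i,\bv s)\leq1\mbox{ for all }i\}
\]
is closed and convex, with nonempty interior. Let $\bv s^*$ be the unique point of $\cR$ that minimizes
\begin{equation}\label{quad}
s_1^2-2\gamma s_1s_2+s_2^2 ,
\end{equation}
and put $\rho_i=\rho(\bv p_i,\bv s^*)$. Let $\cE(\bv s)$ be the set of nonnegative arrays $e=(e_{vi})$ such that
\begin{equation}\label{eq}
\sum_i\bv e_i=(1,1),\qquad K(\bv p_i,\bv s)\,\bv e_i=\bv e_i\quad\mbox{for all }i,
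\end{equation}
and write $\cE=\cE(\bv s^*)$. By the Perron--Frobenius theorem, a column $\bv e_i$ of an array in $\cE$ is either zero or strictly positive, and the latter requires $\rho_i=1$.

\begin{thrm}\label{main}
{\bf (Fundamental Theorem for Two Verbs)}

Suppose $V=2$ and $0<\gamma<1$. For any number of messages, any positive $p_{vi}$ and $c^0_{vi}$, and any $\alpha\geq0$, the set $\cE$ is nonempty, and almost surely

a) $y^k$ converges to a point $y^\infty$ of $\cE$, and $c^k_{vi}/k\to p_{vi}y^\infty_{vi}$,

b) $\bv y_i^\infty\neq0$ if and only if some array in $\cE$ has $\bv e_i\neq0$,

c) $y^k_{vi}=k^{\rho_i-1+o(1)}$ for all $v$ and $i$.

\noindent
For each $\gamma$ and almost every choice of the $p_{vi}$, the set $\cE$ is a single array with at most two nonzero columns.
\end{thrm}

Thus the set of surviving messages never depends on chance or on the start values. By a), the hearer's probabilities converge as well.

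With one verb, all messages share a denominator, which cancels from ratios of counts. With two verbs there are two denominators, and different messages depend on them in different proportions. We construct a measure $H$ of the size of the whole language whose growth rate is \textit{at most} a certain average of the two reciprocal denominators. We also construct a measure for each message that should survive. A weighted geometric mean of these grows at a rate of \textit{at least} that same average. Since the parts cannot outgrow the whole, both bounds must be asymptotically tight, and this forces convergence.

\subsection{The emergence of a common rule}

\begin{thrm}\label{crit}
{\bf (Emergence of a Common Rule for Two Verbs)}

Under the assumptions of Theorem \ref{main}, message $m_1$ wins with probability 1 if both of the following hold, and with probability 0 otherwise:

a) $R(\bv p_j)\leq1$ for every $j\neq1$,

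b) over the $j\neq1$ with $R(\bv p_j)=1$, if there are any, the differences $p_{1j}-p_{11}$ are all strictly positive or all strictly negative.
\end{thrm}

Apart from exact ties, then, it is enough to test $m_1$ against each rival separately, using (\ref{hyp}) with $\bv s=\Gamma\bv p_1$.

\subsection{Case study: \textit{steal} and \textit{arrest}}

WSE tabulate an example with verb frequencies $0.7$ and $0.3$. Agent, patient and location have probabilities $0.7,0.2,0.1$ for \textit{steal} and $0.3,0.5,0.2$ for \textit{arrest}. Hence
\[
\bv p_{\rm agt}=(.49,.09),\qquad \bv p_{\rm pat}=(.14,.15),\qquad \bv p_{\rm loc}=(.07,.06).
\]
The location is less probable than the patient for both verbs, so its exponent is below 1 and it disappears. By Theorem \ref{crit}, the agent wins exactly when
\[
(.35+.09\gamma)(.49\gamma-.06)\geq.021\gamma^2,
\qquad\mbox{that is,}\qquad \gamma\geq\gamma^*\approx0.1243 .
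\]
The patient never wins, since $.14+.15\gamma<.49$. For every $0<\gamma<\gamma^*$, both verbs therefore keep both agent and patient subjects, at deterministic limiting rates. Variation is permanent on this whole interval. With verb frequencies $0.9$ and $0.1$ the threshold falls to about $0.0318$.

These values agree with WSE's simulations without forgetting. They found assimilation at $\gamma=0.3$ and intermediate probabilities at $\gamma=0.03$ for the first pair of frequencies, and assimilation at $\gamma=0.1$ for the second.

\section{Extensions to larger lexicons}

\subsection{Any number of verbs}

In a larger lexicon we compare $m_1$ with a composite rival, which takes for each verb the probability of the strongest competitor: $q_v=\max_{j\neq1}p_{vj}$.

\begin{thrm}\label{many}
{\bf (Emergence of a Common Rule in a Lexicon)}

Let $V$ and $I$ be arbitrary, with a common similarity $0<\gamma<1$, positive $p_{vi}$ and $c^0_{vi}$, and $\alpha\geq0$.

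a) If $R(\bv q)\leq1$ and $\bv q\neq\bv p_1$, then almost surely $m_1$ wins and $y^k_{vj}=k^{R(\bv p_j)-1+o(1)}$ for all $v$ and $j$.

b) If $R(\bv p_j)>1$ for some $j$, then $m_1$ wins with probability 0.

c) Suppose $\bv q=\bv p_j$ for some $j\neq1$, as is always the case if $V=1$ or $I=2$. If the hypothesis of a) fails, then $m_1$ wins with probability 0.
\end{thrm}

For $V=1$, the hypothesis of a) says that $m_1$ is strictly the most probable message, so a) contains the Fundamental Theorem. In general the hypothesis can be checked with the single sum in (\ref{test}).

\subsection{When rivals help each other}

With three verbs, testing the rivals separately is no longer enough.

\begin{thrm}\label{three}
{\bf (A Random Outcome with Three Verbs)}

Let $V=I=3$ and $\gamma=1/5$. Up to a common normalizing factor, let
\[
\bv p_1=(16+4\epsilon,\,16+4\epsilon,\,16-9\epsilon),\quad
\bv p_2=(20,4,16),\quad \bv p_3=(4,20,16).
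\]
For all sufficiently small $\epsilon>0$, all positive start values and all $\alpha\geq0$,

a) $R(\bv p_2)=R(\bv p_3)<1$,

b) with positive probability $m_1$ wins,

c) with positive probability $y^k_{v1}\to0$ for every verb $v$.
\end{thrm}

By Theorem \ref{many}, $m_1$ would almost surely defeat either rival alone. Together they can eliminate it. So neither Theorem \ref{crit} nor the determinism of the survivors in Theorem \ref{main} extends to three verbs.

\section{Conclusion}

For two similar verbs and any number of roles, reinforcement learning without forgetting converges almost surely, and a planar minimization problem determines which roles the subject can express. For larger lexicons with a common similarity coefficient, we have an exact condition for a common rule when the strongest rival is the same for all verbs. We have not determined the general limiting behavior with three or more verbs, nor treated WSE's variants with forgetting or decaying similarity.

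\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Aletti, G., I. Crimaldi and A. Ghiglietti (2017). Synchronization of reinforced stochastic processes with a network-based interaction. \textit{Ann. Appl. Probab.} 27, 3787--3844.

Beggs, A. W. (2005). On the convergence of reinforcement learning. \textit{J. Econom. Theory} 122, 1--36.

Bena\"im, M. (1999). Dynamics of stochastic approximation algorithms. \textit{S\'eminaire de Probabilit\'es} XXXIII, 1--68.

B\"urger, R. (2014). A survey of migration-selection models in population genetics. \textit{Discrete Contin. Dyn. Syst. B} 19, 883--959. arXiv:1309.2576.

Friedland, S. and S. Karlin (1975). Some inequalities for the spectral radius of non-negative matrices and applications. \textit{Duke Math. J.} 42, 459--490.

Hofbauer, J. and K. Sigmund (1998). \textit{Evolutionary Games and Population Dynamics}. Cambridge University Press.

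Jadbabaie, A., A. Makur, E. Mossel and R. Salhab (2021). Inference in opinion dynamics under social pressure. arXiv:2104.11172.

Nagylaki, T. and Y. Lou (2001). Patterns of multiallelic polymorphism maintained by migration and selection. \textit{Theor. Popul. Biol.} 59, 297--313.

Pemantle, R. and S. Volkov (1999). Vertex-reinforced random walk on $\mathbb Z$ has finite range. \textit{Ann. Probab.} 27, 1368--1388.

\textit{Selection of the slowest disperser in a two-patch community}. Preprint, arXiv:2612.42969.

Tang, J., A. Adler, A. Ajorlou and A. Jadbabaie (2023). Stochastic opinion dynamics under social pressure in arbitrary networks. arXiv:2308.09275.

Wechsler, S., J. W. Shearer and K. Erk (2025). The emergence of grammar through reinforcement learning. arXiv:2503.01635.
\par}

\appendix
\section*{Appendices}

\section{The growth of counts: lemmas and proofs}

Here $V$ is arbitrary. We write $|\bv x|=\sum_v|x_v|$ and work with the rescaled counts $x^k_{vi}=c^k_{vi}/p_{vi}$. The increment $\Delta\bv x^k_i=\bv x^{k+1}_i-\bv x^k_i$ is nonnegative and bounded, and its conditional mean given the first $k$ utterances is $\bv y^k_i$. For any fixed positive $\bv s$ and $k\geq1$, equation (\ref{hre}) reads
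\begin{equation}\label{drift}
y^k_{vi}=\frac{\theta^k_v}{k}\,\bigl(K(\bv p_i,\bv s)\bv x^k_i\bigr)_v,
\qquad
\theta^k_v=\frac{ks_v}{N^k_v+\alpha}.
\end{equation}
Sums over $l<k$ begin at $l=1$.

\begin{lem}\label{lln}
Almost surely,
\[
x^k_{vi}=\sum_{l<k}y^l_{vi}+O(k^{2/3}),
\qquad
\sum_ix^k_{vi}=k+O(k^{2/3}),
\]
and $\theta^k_v$ is bounded above and away from zero.
\end{lem}
\pf{Proof} The first estimate follows from Azuma's inequality and the Borel--Cantelli lemma. The sum $\sum_iy^k_{vi}=N^k_v/(N^k_v+\alpha)$ is positive and nondecreasing in $k$. Hence $\sum_ix^k_{vi}$ and $N^k_v$ are of order $k$. This bounds $\theta^k_v$. It also shows that $\sum_iy^k_{vi}=1-O(1/k)$, which gives the second estimate. $\blacksquare$

\medskip
A \textsc{gauge} is a positive $C^1$ function $h$ on $[0,\infty)^V\setminus\{0\}$ that is homogeneous of degree 1 and whose gradient is Lipschitz on $\{|\bv x|=1\}$. We set $h(0)=0$. A gauge lies between two positive multiples of $|\bv x|$ and has bounded gradient.

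\begin{lem}\label{gauge}
Let $J$ be a nonempty set of messages, let $h_i$ be a gauge for each $i\in J$, and put $G^k=\sum_{i\in J}h_i(\bv x^k_i)$. Then
\[
\log G^k-\sum_{l<k}\frac1{G^l}\sum_{i\in J}\nabla h_i(\bv x^l_i)\cdot\bv y^l_i
\]
converges almost surely to a finite limit.
\end{lem}
\pf{Proof} Put $\epsilon_l=\sum_{i\in J}|\Delta\bv x^l_i|^2/|\bv x^l_i|^2$. Every nonzero increment of $|\bv x_i|$ lies between 1 and $1/\min_vp_{vi}$, so $\sum_l\epsilon_l$ is bounded by a deterministic constant.

For $\Delta\geq0$ we have $h_i(\bv x+\Delta)-h_i(\bv x)=\nabla h_i(\bv x)\cdot\Delta+O(|\Delta|^2/|\bv x|)$. Also, $G^l$ is comparable to the nondecreasing sequence $\sum_{i\in J}|\bv x^l_i|$. Hence, with deterministic constants,
\[
\log G^{l+1}-\log G^l=\frac1{G^l}\sum_{i\in J}\nabla h_i(\bv x^l_i)\cdot\Delta\bv x^l_i+O(\epsilon_l),
\]
and the square of the first term on the right is $O(\epsilon_l)$. Subtracting its conditional mean and summing gives an $L^2$-bounded martingale, which converges. $\blacksquare$

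\begin{lem}\label{rate}
Fix a positive vector $\bv s$. Almost surely on the event $\bv N^k/k\to\bv s$,
\[
|\bv x^k_i|=k^{\rho(\bv p_i,\bv s)+o(1)},
\qquad
y^k_{vi}=k^{\rho(\bv p_i,\bv s)-1+o(1)}.
\]
\end{lem}
\pf{Proof} Apply Lemma \ref{gauge} with $J=\{i\}$ to the linear gauge given by a positive left Perron vector of $K(\bv p_i,\bv s)$. Since $\theta^l_v\to1$, the $l$th summand is $(\rho(\bv p_i,\bv s)+o(1))/l$ by (\ref{drift}). This proves the first claim. The second follows because $y^k_{vi}$ is comparable to $|\bv x^k_i|/k$. $\blacksquare$

\section{The model with two verbs: proofs}

\subsection{Notation}

Take $\bv s\in\cR$ with $\Gamma^{-1}\bv s>0$. Lemma \ref{kkt} will show that $\bv s^*$ is such a point. The positivity condition says that
\[
g_1=\gamma s_2/s_1\qquad\mbox{and}\qquad g_2=\gamma s_1/s_2
\]
both lie in $(0,1)$. Let $\bs\pi$ be the probability vector proportional to $(g_2(1-g_1),\,g_1(1-g_2))$. The gradient of (\ref{quad}) is then a positive multiple of $(\pi_1/s_1,\pi_2/s_2)$.

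Fix a message and suppress its index. Its matrix has the form
\[
K=\rho\bar K,\qquad
\bar K=\begin{pmatrix}a&g_1b\\ g_2a&b\end{pmatrix},\qquad 0<\rho\leq1,
\]
where $\bar K$ has Perron root 1. Thus $0<a,b<1$ and $(1-a)(1-b)=\gamma^2ab$. We call the message \textsc{critical} if $\rho=1$.

Normalize the right Perron vector $\bs\phi$ by $a\phi_1+b\phi_2=1$, and put $t=b\phi_2\in(0,1)$. Then $\bar K\bs\phi=\bs\phi$ gives
\begin{equation}\label{phi}
\phi_1=1-(1-g_1)t,\quad \phi_2=1-(1-g_2)(1-t),\quad a=\frac{1-t}{\phi_1},\quad b=\frac t{\phi_2}.
\end{equation}
In particular $1-a=g_1t/\phi_1$ and $1-b=g_2(1-t)/\phi_2$. It follows that $(g_2(1-t),g_1t)$ is a left Perron vector, and so is its positive multiple
\[
\bs\lambda=\bigl(\pi_1(1-\phi_2),\ \pi_2(1-\phi_1)\bigr).
\]
Put $\mu=\bs\lambda\cdot\bs\phi=\bs\pi\cdot\bs\phi-\phi_1\phi_2>0$ and $\tau_v=\lambda_v\phi_v/\mu$. The probability vector $\bs\tau$ is proportional to $(1-b,1-a)$. Since $\lambda_1\phi_1=\pi_1(\phi_1-\phi_1\phi_2)$, we have
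\begin{equation}\label{key}
\mu(\tau_1-\pi_1)=\pi_1\pi_2(\phi_1-\phi_2).
\end{equation}
When the index is needed we write $K_i$, $\bs\phi_i$, $\mu_i$ and $\bs\tau_i$.

\subsection{The convergence theorems}

\pf{Proof of Theorem \ref{main}} We use Lemmas \ref{kkt}, \ref{lower} and \ref{upper}, which are deterministic and are proved below. Take $\bv s=\bv s^*$. By Lemma \ref{kkt}, $\cE\neq\emptyset$. Let $f_i$ (for critical $i$) and $h_i$ (for all $i$) be the gauges of Lemmas \ref{lower} and \ref{upper}. For a nonnegative array $x$ define $H(x)=\sum_ih_i(\bv x_i)$ and
\[
\sigma_v(x)=\sum_{i:\,\bv x_i\neq0}\Bigl[\pi_v\bigl(h_i(\bv x_i)+x_{vi}-\bs\pi\cdot\bv x_i\bigr)-\partial_vh_i(\bv x_i)\,(K_i\bv x_i)_v\Bigr].
\]
Each $\sigma_v$ is continuous and homogeneous of degree 1. By Lemma \ref{upper} it is nonnegative, and $\sigma=\sigma_1+\sigma_2$ vanishes only if $K_i\bv x_i=\bv x_i$ for all $i$.

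\medskip
\textit{Two growth estimates.} By Lemma \ref{lln}, $H(x^l)$ is of order $l$, and $\sum_i(x^l_{vi}-\bs\pi\cdot\bv x^l_i)=O(l^{2/3})$. So (\ref{drift}) gives
\[
\frac1{H(x^l)}\sum_i\nabla h_i(\bv x^l_i)\cdot\bv y^l_i
=\frac{\bs\pi\cdot\bs\theta^l}{l}-\sum_v\frac{\theta^l_v\,\sigma_v(x^l)}{l\,H(x^l)}+O(l^{-4/3}).
\]
Let $A_k$ be the sum over $l<k$ of the subtracted term. Write $\simeq$ for equality up to a sequence with a finite limit. Lemma \ref{gauge} gives
\begin{equation}\label{up}
\log H(x^k)\simeq\sum_{l<k}\frac{\bs\pi\cdot\bs\theta^l}{l}-A_k .
\end{equation}
Similarly, for each critical $i$, Lemmas \ref{gauge} and \ref{lower} give
\begin{equation}\label{low}
\log f_i(\bv x^k_i)\simeq\sum_{l<k}\frac{\bs\tau_i\cdot\bs\theta^l}{l}+B_{i,k}.
\end{equation}
Both $A_k$ and $B_{i,k}$ are nonnegative and nondecreasing in $k$. These finitely many relations hold on a single event of probability 1. The rest of the argument is pathwise on that event.

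\medskip
\textit{Survival.} Take any $e\in\cE$. Then $\bv e_i=n_i\bs\phi_i$, where $n_i\geq0$ and $n_i=0$ unless $i$ is critical. Define weights summing to 1 by
\[
w_i=\frac{h_i(\bv e_i)}{H(e)}=\frac{n_i\mu_i}{\sum_jn_j\mu_j}.
\]
Since $\sum_in_i(\phi_{1i}-\phi_{2i})=0$, identity (\ref{key}) shows that $\sum_iw_i\bs\tau_i=\bs\pi$. The terms with $\bs\theta$ therefore cancel between (\ref{up}) and (\ref{low}):
\[
L_k(e):=\sum_{i:\,w_i>0}w_i\log\frac{H(x^k)}{f_i(\bv x^k_i)}
\ \simeq\ -A_k-\sum_{i:\,w_i>0}w_iB_{i,k}.
\]
Each logarithm on the left is bounded below, because $f_i$ is at most a constant times $h_i$. The right side is nonincreasing. Hence $A_k$ is bounded and $L_k(e)$ has a finite limit. Each logarithm is then bounded above as well, so
\begin{equation}\label{surv}
\liminf_k|\bv x^k_i|/k>0\qquad\mbox{whenever }\bv e_i\neq0 .
\end{equation}

\textit{Limit points.} The sequence $z^k=x^k/k$ is bounded, and $z^{k+1}-z^k=O(1/k)$. Since $A_k$ is bounded, $\sum_k\sigma(z^k)/k<\infty$. Suppose $\sigma(z^k)\geq2\epsilon>0$ for infinitely many $k$. By uniform continuity there is an $\eta>0$ such that, for each such $k$, $\sigma(z^l)\geq\epsilon$ for $k\leq l\leq(1+\eta)k$. This contradicts convergence of the series. Hence $\sigma(z^k)\to0$. Together with Lemma \ref{lln}, this puts every limit point of $z^k$ in $\cE$.

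Let $e$ and $e'$ be limit points, with weights $w$ and $w'$. By (\ref{surv}), $w'_i>0$ whenever $w_i>0$. The gauges $f_i$ and $h_i$ agree on multiples of $\bs\phi_i$. Evaluating the limit of $L_k(e)$ along the two subsequences gives
\[
\sum_{i:\,w_i>0}w_i\log w_i=\sum_{i:\,w_i>0}w_i\log w'_i .
\]
Relative entropy vanishes only for equal distributions, so $w=w'$. Thus $e$ and $e'$ are proportional, and their common normalization gives $e=e'$.

So $z^k$ converges to some $e\in\cE$. Summing (\ref{eq}) over $i$ shows that $\bv N^k/k\to\bv s^*$. Then $\theta^k_v\to1$, and (\ref{drift}) gives $\bv y^k_i\to K_i\bv e_i=\bv e_i$. This proves a). Statement b) follows from a) and (\ref{surv}), and c) follows from Lemma \ref{rate}.

\medskip
\textit{The generic case.} Rescaling all the $p_{vi}$ together does not change $\cE$, so we may ignore their normalization. If $\bv p_i\neq\bv p_j$, their hyperbolas have different centers and meet in finitely many points. For each such point $\bv s$, the set $\{\bv q:\rho(\bv q,\bv s)=1\}$ meets each ray once and is null. By Fubini's theorem, for almost every $p$ the vectors $\bv p_i$ are distinct and at most two are critical. By (\ref{phi}), $t$ determines a critical $\bv p_i$, and $\phi_1/\phi_2$ is strictly decreasing in $t$. So two distinct critical vectors have linearly independent $\bs\phi$, and $\sum_in_i\bs\phi_i=(1,1)$ has only one solution. $\blacksquare$

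\pf{Proof of Theorem \ref{crit}} Let $e^\circ$ be the array whose first column is $(1,1)$ and whose other columns vanish. By Theorem \ref{main}, $m_1$ wins with probability 1 if $\cE=\{e^\circ\}$, and with probability 0 otherwise.

Now $e^\circ\in\cE(\bv s)$ exactly when $\bv s=\Gamma\bv p_1$. By Lemma \ref{kkt}, $e^\circ\in\cE$ is therefore equivalent to $\Gamma\bv p_1\in\cR$, which is condition a).

Assume a). Then $\phi_{11}=\phi_{21}$, and the critical rivals are those with $R(\bv p_j)=1$. The set $\cE$ contains another point exactly when some nontrivial nonnegative combination of their differences $\phi_{1j}-\phi_{2j}$ vanishes. By (\ref{phi}), both $\phi_1-\phi_2$ and $a$ are strictly decreasing in $t$, and $a=p_{1j}/s^*_1$ for critical $j$. Hence $\phi_{1j}-\phi_{2j}$ has the sign of $p_{1j}-p_{11}$. So $\cE=\{e^\circ\}$ exactly when b) holds. $\blacksquare$

\subsection{Three deterministic lemmas}

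\begin{lem}\label{kkt}
For $\bv s\in\cR$, the set $\cE(\bv s)$ is nonempty if and only if $\bv s=\bv s^*$. Moreover $\Gamma^{-1}\bv s^*>0$.
\end{lem}
\pf{Proof} The regions (\ref{hyp}) are convex, have smooth boundaries, and share an interior point. By the Karush--Kuhn--Tucker conditions, $\bv s=\bv s^*$ exactly when the gradient of (\ref{quad}) is a nonnegative combination of the inward normals $(s_2-p_{2i},\,s_1-p_{1i})$ of the hyperbolas through $\bv s$. These normals are strictly positive, and the gradient is a positive multiple of $\Gamma^{-1}\bv s\neq0$. So $\Gamma^{-1}\bv s^*>0$. If instead $e\in\cE(\bv s)$, summing (\ref{eq}) gives $(\Gamma^{-1}\bv s)_v=\sum_ip_{vi}e_{vi}>0$. The notation of Section B.1 thus applies under either condition.

In that notation the $i$th normal is a positive multiple of $(\tau_{1i}/s_1,\tau_{2i}/s_2)$. Hence $\bv s=\bv s^*$ exactly when $\bs\pi$ is a convex combination of the critical $\bs\tau_i$. By (\ref{key}), this holds exactly when $\sum_in_i(\phi_{1i}-\phi_{2i})=0$ for some $n_i\geq0$, not all zero, indexed by the critical messages. After rescaling, this says that the columns $n_i\bs\phi_i$ form a point of $\cE(\bv s)$. $\blacksquare$

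\begin{lem}\label{lower}
Each critical message has a gauge $f$ with $f(\bs\phi)=\mu$ and
\[
\partial_vf(\bv x)\,(K\bv x)_v\geq\tau_vf(\bv x),\qquad v=1,2 .
\]
\end{lem}
\pf{Proof} Put $\bv x'=K\bv x$ and $\delta(\bv x)=1-\sum_v\tau_vx_v/x'_v$. In the coordinates $u_v=x_v/\phi_v$ and $u'_v=x'_v/\phi_v$ we have $u'_1=au_1+(1-a)u_2$ and $u'_2=(1-b)u_1+bu_2$. Using $\tau_1(1-a)=\tau_2(1-b)$, we get
\[
\delta=\tau_1(1-a)(u_1-u_2)\Bigl(\frac1{u'_2}-\frac1{u'_1}\Bigr)
=\tau_1(1-a)(a+b-1)\frac{(u_1-u_2)^2}{u'_1u'_2}.
\]
This is nonnegative, since $a+b-1=(1-\gamma^2)ab$.

Define $\omega_v(\bv x)=\tau_v/x'_v+\delta(\bv x)/|\bv x|$. This field is smooth on the closed quadrant minus the origin, is homogeneous of degree $-1$, and satisfies $\bs\omega\cdot\bv x=1$. With $\bv x=r(z,1-z)$ we therefore have
\[
\bs\omega\cdot d\bv x=\frac{dr}{r}+\bigl[\omega_1(z,1-z)-\omega_2(z,1-z)\bigr]\,dz ,
\]
which is exact. So $\bs\omega=\nabla\log f$ for a gauge $f$, which we scale so that $f(\bs\phi)=\mu$. The required inequality is $\omega_vx'_v\geq\tau_v$, and it holds because $\delta\geq0$. $\blacksquare$

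\begin{lem}\label{upper}
Each message, critical or not, has a gauge $h$ with $h(\bs\phi)=\mu$ and
\begin{equation}\label{hineq}
\partial_vh(\bv x)\,(K\bv x)_v\leq\pi_v\bigl(h(\bv x)+x_v-\bs\pi\cdot\bv x\bigr),\qquad v=1,2 .
\end{equation}
At least one of the two inequalities is strict unless $K\bv x=\bv x$.
\end{lem}
\pf{Proof} Put $\bv x'=\bar K\bv x$, and in terms of the function $h$ to be constructed put
\[
d_v=h+x_v-\bs\pi\cdot\bv x,\qquad \xi_v=d_v/x'_v,\qquad \Psi=\sum_v\pi_vx_v\xi_v-h .
\]
Then (\ref{hineq}) says that $\rho\,\partial_vh\leq\pi_v\xi_v$. We have $h=\sum_v\pi_vd_v=\sum_v\pi_v\xi_vx'_v$ and $\bs\lambda\cdot(\bv x-\bv x')=0$. Therefore
\begin{equation}\label{psi}
\Psi=\sum_v\pi_v\xi_v(x_v-x'_v)
=\lambda_1(x_1-x'_1)\Bigl(\frac{\xi_1}{1-\phi_2}-\frac{\xi_2}{1-\phi_1}\Bigr).
\end{equation}
At $\bv x=\bs\phi$, the value $h=\mu$ gives $\xi_1=1-\phi_2$ and $\xi_2=1-\phi_1$. Both lie in $(0,1)$, and $\Psi=0$.

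\medskip
\textit{Construction.} On the segment $x_1=\phi_1$, $0\leq x_2\leq\phi_2$, define $h$ by
\begin{equation}\label{ode}
\partial_2h=\pi_2\min(\xi_2,\ \xi_2/\rho),\qquad h(\bs\phi)=\mu .
\end{equation}
Here $x'_2$ is bounded away from zero. The right side is thus globally Lipschitz in $h$ and locally Lipschitz in $(x_2,h)$. So there is a unique solution on the whole segment, and its derivative is Lipschitz. Extend it by homogeneity to the sector over the segment.

\medskip
\textit{Signs.} We claim that $h$, $\xi_1$ and $\Psi$ are positive for $x_2<\phi_2$. Note that $x_1-x'_1=g_1b(\phi_2-x_2)>0$ there. Follow the solution as $x_2$ decreases from $\phi_2$. While $\xi_2\geq0$, equation (\ref{ode}) gives
\begin{align*}
x'_2\,\partial_2\xi_2&=\pi_1(1-\xi_2)+(1-b)\xi_2,\\
x'_1\,\partial_2\xi_1&=-\pi_2(1-\xi_2)-g_1b\,\xi_1 .
\end{align*}
So as $x_2$ decreases, $\xi_2$ falls strictly below $1-\phi_1$ and $\xi_1$ rises strictly above $1-\phi_2$. In this range the claim follows from $h=\sum_v\pi_vd_v$ and (\ref{psi}).

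Suppose $\xi_2$ reaches zero. At any zero of $d_2$ we have $\partial_2d_2=\pi_1>0$, so $\xi_2<0$ for all smaller $x_2$. There $\partial_2h<0$, so $h$ grows as $x_2$ decreases and stays positive. Then $h=\sum_v\pi_vd_v$ forces $\xi_1>0$, and (\ref{psi}) gives $\Psi>0$. The claim is proved.

\medskip
\textit{The inequalities.} By (\ref{ode}), $\rho\,\partial_2h\leq\pi_2\xi_2$. Euler's identity $x_1\partial_1h=h-x_2\partial_2h$ gives
\[
\rho\,x_1\partial_1h=
\begin{cases}
\rho\,(\pi_1x_1\xi_1-\Psi)&\mbox{if }\xi_2\geq0,\\
\pi_1x_1\xi_1-\Psi-(1-\rho)h&\mbox{if }\xi_2<0 .
\end{cases}
\]
Hence $\rho\,\partial_1h\leq\pi_1\xi_1$, with equality only if $\rho=1$ and $\bv x=\bs\phi$. By homogeneity, (\ref{hineq}) and its strictness assertion hold throughout the sector.

\medskip
\textit{The other sector.} Exchanging the verbs exchanges $a$ with $b$, $t$ with $1-t$, and the subscripts 1 and 2, and it preserves all the definitions in Section B.1. The same construction therefore applies over the segment $x_2=\phi_2$, $0\leq x_1\leq\phi_1$. By (\ref{ode}) and Euler's identity, both pieces have value $\mu$ and gradient $\bs\lambda$ at $\bs\phi$. They join to form a gauge. $\blacksquare$

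\section{Any number of verbs: proof}

Products, quotients and inequalities of vectors are taken entrywise, and $\bv 1=(1,\ldots,1)$. Write $\bv p=\bv p_1$, with entries $p_v$, and define
\[
T(\bv u)=\frac{\Gamma(\bv p\bv u)}{\Gamma(\bv p\bv u)+\Gamma\bigl(\bv q(\bv 1-\bv u)\bigr)},
\qquad \bv u\in[0,1]^V .
\]
This map is continuous and order preserving.

\pf{Proof of Theorem \ref{many}} If $m_1$ wins, then $\bv N^k/k\to\Gamma\bv p$ by Lemma \ref{lln}. Lemma \ref{rate} then gives $y^k_{vj}=k^{R(\bv p_j)-1+o(1)}$. This is the rate in a). It also proves b), since $y^k_{vj}\leq1$.

For c), the only case not covered by b) is $\bv p_j=\bv q=\bv p$. Then every message has either $\bv p_i=\bv p$ or, by strict monotonicity of the Perron root, $R(\bv p_i)<1$. If $m_1$ wins, Lemmas \ref{lln} and \ref{rate} give $\bv N^k=k\Gamma\bv p+O(k^{1-\epsilon})$ for some $\epsilon>0$. The summand for $m_j$ in the proof of Lemma \ref{rate} is then $1/l+O(l^{-1-\epsilon})$. So $|\bv x^k_j|$ is of order $k$, which contradicts the win of $m_1$.

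It remains to show that $m_1$ wins under the hypothesis of a). Put $\bv u^k=\bv x^k_1/\sum_i\bv x^k_i$. Since $\bv p_j\leq\bv q$ for $j\neq1$, Lemma \ref{lln} gives
\begin{equation}\label{comp}
\bv y^k_1\geq(1-o(1))\,T(\bv u^k).
\end{equation}

Taking $\bv z=\bv q$ in (\ref{ray}), the hypothesis $R(\bv q)\leq1$ yields $\bv q\cdot\Gamma\bv q\leq\bv q\cdot\Gamma\bv p$. As $(\bv p-\bv q)\cdot\Gamma(\bv p-\bv q)>0$, we get $\bv p\cdot\Gamma\bv p>\bv p\cdot\Gamma\bv q$. By (\ref{ray}) again, $M=K(\bv p,\Gamma\bv q)$ has Perron root greater than 1. Near the origin, $T(\bv u)=(1+O(|\bv u|))M\bv u$ in each entry.

Let $\bs\ell$ be a positive left Perron vector of $M$, and put $Z_k=\log(\bs\ell\cdot\bv x^k_1/k)$. By Lemma \ref{gauge},
\[
Z_k\simeq\sum_{l<k}D_l,\qquad D_l=\frac{\bs\ell\cdot\bv y^l_1}{\bs\ell\cdot\bv x^l_1}-\frac1l\ \geq\ -\frac1l .
\]
By (\ref{comp}), there is a constant $C$ such that $D_l\geq0$ whenever $l$ is large and $Z_l\leq-C$. So $Z_k$ can lose only a bounded amount during any excursion below $-C$, and it is bounded below. Hence the entries of $\bv y^k_1$ are bounded away from zero.

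Let $\underline{\bv u}=\liminf\bv u^k$. Lemma \ref{lln} and (\ref{comp}) give
\[
\underline{\bv u}\ \geq\ \liminf\bv y^k_1\ \geq\ T(\underline{\bv u}),
\qquad \underline{\bv u}>0 .
\]
A small positive right Perron vector $\bv u_0$ of $M$ satisfies $\bv u_0\leq T(\bv u_0)$ and $\bv u_0\leq\underline{\bv u}$. Its iterates under $T$ increase to a fixed point $\bv u$ with $0<\bv u\leq\underline{\bv u}$. By Lemma \ref{nofix} below, $\bv u=\bv 1$. Thus $\underline{\bv u}=\bv 1$ and $\bv y^k_1\to\bv 1$. $\blacksquare$

\begin{lem}\label{nofix}
If $R(\bv q)\leq1$ and $\bv q\neq\bv p$, then $\bv 1$ is the only strictly positive fixed point of $T$.
\end{lem}
\pf{Proof} Let $\bv u$ be another one. Since $\Gamma$ has positive entries, $0<u_v<1$ for all $v$. Put
\[
\eta=\frac\gamma{1-\gamma},\qquad P=\eta\sum_vp_vu_v,\qquad Q=\eta\sum_vq_v(1-u_v),\qquad r_v=\frac{1-u_v}{u_v}.
\]
Let $E$ and $E'$ denote averages over verbs under the probability vectors $\nu_v=\eta p_vu_v/P$ and $\nu'_v=\eta q_v(1-u_v)/Q$. The fixed point equation can be written in either of the forms
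\begin{equation}\label{fix}
r_v=\frac QP\cdot\frac{\nu'_v+\eta}{\nu_v+\eta},
\qquad
p_v+\frac P{u_v}=q_v+\frac Q{1-u_v}.
\end{equation}
If $\nu=\nu'$, the first form gives $P/u_v=Q/(1-u_v)$, and the second gives $\bv p=\bv q$, which is excluded. So $\nu\neq\nu'$. As $r_v-Q/P$ has the sign of $\nu'_v-\nu_v$, we obtain $E'r>Er$.

Next, $\eta|\bv p|=P(1+Er)$. The second form of (\ref{fix}) gives
\[
p_v+\eta|\bv p|-q_v=\frac{Q\,\zeta_v}{1-u_v},
\qquad\mbox{where}\qquad
\zeta_v=1+\frac PQ(1-u_v)(Er-r_v).
\]
Condition (\ref{test}) with $\bv s=\Gamma\bv p$ now says that every $\zeta_v$ is positive and $E'[1/\zeta]\leq1$. But $1-u_v$ is an increasing function of $r_v$, so the two have nonnegative covariance under $E'$. Hence
\[
E'\zeta\ \leq\ 1+\frac PQ\,E'[1-u]\,(Er-E'r)\ <\ 1 .
\]
Jensen's inequality gives $E'[1/\zeta]>1$, a contradiction. $\blacksquare$

\section{Three verbs: proof}

For a nonzero nonnegative array $z$, let $F(z)$ be the array with columns $\Gamma(\bv p_i\bv z_i)/\sum_j\Gamma(\bv p_j\bv z_j)$. Call a fixed point of $F$ \textsc{stable} if the Jacobian there has spectral radius less than 1. Since $F$ takes values in the affine space $\sum_i\bv z_i=\bv 1$, stability can be checked within that space. Neither $F$ nor $R$ depends on the normalization of $p$.

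\pf{Proof of Theorem \ref{three}} Consider the array $e^\circ$ with columns $\bv 1,0,0$ and the array $e$ with columns
\[
\bv e_1=0,\qquad \bv e_2=(\tfrac34,\tfrac14,\tfrac12),\qquad \bv e_3=(\tfrac14,\tfrac34,\tfrac12).
\]
Both are fixed points of $F$. For $e$ this follows from $5\Gamma(\bv p_j\bv e_j)=112\,\bv e_j$, $j=2,3$. By Lemma \ref{attract} below, it suffices to prove a) and to show that both points are stable.

At $e^\circ$, in the coordinates $(\bv z_2,\bv z_3)$, the Jacobian is block diagonal with blocks $K(\bv p_j,\Gamma\bv p_1)$. So a) implies that $e^\circ$ is stable. At $e$, in the coordinates $(\bv z_1,\bv z_2)$, the Jacobian is block triangular. Its diagonal blocks are $K(\bv p_1,\frac{112}5\bv 1)$ and
\[
\Bigl(\tfrac{5}{112}\,\Gamma_{vv'}\,(e_{v3}\,p_{v'2}+e_{v2}\,p_{v'3})\Bigr)_{v,v'}
=\frac1{112}\begin{pmatrix}40&16&16\\16&40&16\\12&12&80\end{pmatrix}.
\]
The last matrix has all row sums less than 1.

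At $\epsilon=0$ we have $\Gamma\bv p_1=\frac{112}5\bv 1$. So $\rho(\bv p_1,\frac{112}5\bv 1)$ and $R(\bv p_2)$ both equal 1, with right Perron vectors $\bv 1$ and $\bv e_2$. If $K(\bv q,\bv s)$ has Perron root 1 and right Perron vector $\bs\phi$, then $\bv q\bv s\bs\phi$ is a left Perron vector. The derivative formula for a simple eigenvalue thus gives
\[
d\rho=\sum_v\omega_v\Bigl(\frac{dq_v}{q_v}-\frac{ds_v}{s_v}\Bigr),
\]
where $\omega$ is the probability vector proportional to $(q_vs_v\phi_v^2)$. In our two cases $\omega$ is $(1,1,1)/3$ and $(45,1,16)/62$. Also $5\Gamma(4,4,-9)=(15,15,-37)$. Hence at $\epsilon=0$,
\[
\frac{d}{d\epsilon}\,\rho\bigl(\bv p_1,\tfrac{112}5\bv 1\bigr)=-\frac1{48},
\qquad
\frac{d}{d\epsilon}\,R(\bv p_2)=-\frac{46\cdot15-16\cdot37}{62\cdot112}=-\frac7{496}.
\]
Both roots are below 1 for small $\epsilon>0$, and $R(\bv p_3)=R(\bv p_2)$ by symmetry. $\blacksquare$

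\medskip
The last lemma is an instance of a standard principle of stochastic approximation (Bena\"im 1999). We include a direct proof.

\begin{lem}\label{attract}
If $e$ is a stable fixed point of $F$, then $y^k\to e$ with positive probability.
\end{lem}
\pf{Proof} Choose an inner product norm and small $\beta,r>0$ such that $\|F(z)-e\|\leq(1-\beta)\|z-e\|$ when $\|z-e\|\leq r$. Put $z^k=x^k/k$ and $U_k=\|z^k-e\|^2$. We have $z^{k+1}-z^k=(\Delta x^k-z^k)/(k+1)$. When $U_k\leq r^2$ we also have $y^k=F(z^k)+O(1/k)$, and therefore
\[
\mathrm E[U_{k+1}\mid x^0,\ldots,x^k]\leq\Bigl(1-\frac{2\beta}{k+1}\Bigr)U_k+\frac C{k^2}
\]
with a deterministic constant $C$. Thus $W_k=U_k+C\sum_{l\geq k}l^{-2}$, started at time $n$ and stopped when $U_k$ first exceeds $r^2$, is a nonnegative supermartingale. Given $W_n<r^2/2$, it is never stopped with probability at least $1/2$. On that event $U_k$ converges and $\sum_kU_k/k<\infty$, almost surely. So $z^k\to e$ and $y^k\to F(e)=e$.

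Finally, $0<y^k_{vi}<1$ at all times, so every finite sequence of outcomes has positive probability. With $p$ normalized, $\sum_{v,i}p_{vi}e_{vi}\leq1$. The first $n$ utterances can therefore contain exactly $\lfloor np_{vi}e_{vi}\rfloor$ phrases of each type $(v,m_i)$. For large $n$ this gives $W_n<r^2/2$. $\blacksquare$

\end{document}
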